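# Block Sizes for Semidefinite Programming Relaxations of Quadratic Programs with Few Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic programs with $n$ variables and $m$ quadratic constraints in which some nonnegative combination of the quadratic forms is positive definite. For $m=1$, the semidefinite programming (SDP) relaxation can be rewritten with semidefinite blocks of order two. We ask what order is needed for larger $m$, allowing any finite number of blocks and auxiliary variables. We first characterize the least order of a reformulation that is valid for all linear and constant terms. For generic forms, this order is at most $\lceil(1+\sqrt{8m+1})/2\rceil$ for every $n$, and the bound is attained on an open set of data once $n(n+1)/2\ge m$. In particular, $3\times3$ blocks suffice for generic problems with two constraints. Without genericity, no bound in terms of $m$ exists. There are problems with two ellipsoidal constraints whose SDP relaxation gives the exact convex hull of the epigraph, and for which every semidefinite representation of that hull has a block of order $\Omega(n^{1/4})$.

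**Keywords:** quadratically constrained quadratic programming • two-trust-region subproblem • semidefinite programming • second order cone programming • semidefinite extension degree

## 1. Introduction

This paper concerns the quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
\min\quad & f_0(x):=x^TA_0x+2b_0^Tx\\
\text{s.t.}\quad & f_i(x):=x^TA_ix+2b_i^Tx+c_i\le0,\quad i=1,\dots,m,\\
& x\in\mathcal C,
\end{aligned}\tag{P}
$$

where $m\ge1$, $A=(A_0,\dots,A_m)$ is a tuple of symmetric $n\times n$ matrices, and $\mathcal C$ is given by a conic linear constraint. All the semidefinite structure in the standard SDP relaxation of (P) lies in the set

$$
\mathcal S(A)=\{(x,y)\in\mathbb R^n\times\mathbb R^{m+1}:\ \exists X\succeq xx^T,\ A_i\bullet X\le y_i,\ i=0,\dots,m\}.
$$

Indeed, the relaxation minimizes $\tau$ subject to $x\in\mathcal C$ and $(x,\tau)\in\mathcal D$, where

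$$
\mathcal D=\{(x,\tau):\ (x,\ \tau-2b_0^Tx,\ -2b_1^Tx-c_1,\dots,-2b_m^Tx-c_m)\in\mathcal S(A)\}.
$$

The definition of $\mathcal S(A)$ uses a linear matrix inequality (LMI) of order $n+1$. Much work on hidden convexity aims to replace this LMI by small cones.

For $m=1$ this has been achieved. Ben-Tal and den Hertog [7] obtained a second order cone programming (SOCP) formulation for simultaneously diagonalizable forms, and Jiang et al. [16] removed the diagonalizability hypothesis. Jiang and Li [14] gave a formulation with two convex quadratic constraints. In [15], they allowed a conic linear constraint and derived exactness conditions from two convex relaxations equivalent to the SDP relaxation. One uses simultaneous diagonalization, and the other uses finitely many aggregations of the quadratic functions. Wang and Kılınç-Karzan [25] observed that aggregation gives an SOCP for any $m$ if the multipliers that convexify the Lagrangian form a polyhedron. For sparse data, chordal decomposition also produces small blocks (Vandenberghe and Andersen [24]).

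These methods do not cover general dense data with two constraints, such as the two-trust-region subproblem (see Burer and Anstreicher [9] for recent work on its relaxations). In the other direction, Fawzi [11] proved that the cone of $3\times3$ positive semidefinite (p.s.d.) matrices has no SOCP representation. Averkov [3] showed that the p.s.d. cone of order $n$ needs a block of order $n$; see also Saunderson [19]. Encoding these cones in a QCQP takes a number of constraints that grows with $n$. On the other hand, a solvable SDP with $m$ constraints has a solution of rank at most about $\sqrt{2m}$ (Barvinok [5], Pataki [17]). This leads to the following question.

*Is the block size needed for the SDP relaxation controlled by the number of quadratic constraints, as it is for $m=1$?*

We show that the answer is yes for generic data, with a sharp bound, and no in general, already for $m=2$. Put

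$$
\kappa(m)=\min\{k\in\mathbb N:\ k(k+1)/2\ge m\}=\big\lceil(\sqrt{8m+1}-1)/2\big\rceil .
$$

Assuming that some nonnegative combination of the $A_i$ is positive definite, we prove the following.

1. The least block size in any semidefinite representation of $\mathcal S(A)$ is $w(A)+1$, where $w(A)$ is a linear-algebraic invariant that we call the width (Theorem 2.1).
2. For generic $A$, blocks of order $\kappa(m)+1$ suffice in every dimension. This order is necessary on a nonempty open set of tuples whenever $n\ge\kappa(m)$ (Theorems 3.1 and 3.2). For fixed $m$ and randomly perturbed data, polynomially many blocks of order $\kappa(m+1)+1$ suffice with high probability (Corollary 3.2).
3. For every $k\ge1$ and $n\ge(54k+45)^4$, there is a problem with two ellipsoidal constraints such that $\mathcal D$ is the convex hull of its epigraph and every representation of $\mathcal D$ has a block of order at least $k$ (Theorem 4.1).

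The third result is the most difficult. It shows that, from two constraints on, an exact SDP relaxation need not have a reformulation with blocks of bounded order. All three results concern exact descriptions of convex sets, and we make no claims about running times.

Section 2 introduces the width and proves the first result. Section 3 treats generic forms, and Section 4 treats the worst case. Section 5 lists questions that remain open.

### 1.1. Notation

We write $A(\gamma)=\sum_{i=0}^m\gamma_iA_i$ and $\Gamma=\{\gamma\in\mathbb R^{m+1}_+:A(\gamma)\succeq0\}$. Symmetric matrices are identified with quadratic forms, and vectors with linear forms. The restriction of a form $P$ to a subspace $T$ is $P|_T$. The $j$th smallest eigenvalue of $P$ is $\lambda_j(P)$, its spectral norm is $\|P\|$, and $\mathbf 1$ is the all-ones vector. A property is *generic* if it holds outside a proper algebraic subset of the data space.

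A *representation* of a convex set $C$ expresses it as an affine image of a set $\{z:L_1(z)\succeq0,\dots,L_N(z)\succeq0\}$, where the *blocks* $L_j$ are affine maps into symmetric matrices. The semidefinite extension degree $\operatorname{sxdeg}(C)$ is the least $d\ge1$ for which $C$ has a representation with all blocks of order at most $d$ (Averkov [3]). SOCP representability means $\operatorname{sxdeg}(C)\le2$.

We use two standard facts (van den Dries [23]). A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

## 2. Small-Block Relaxations and the Width of the Quadratic Forms

### 2.1. Blanket Assumption

**Assumption 2.1.** *There exists $\hat\gamma\in\mathbb R^{m+1}_+$ with $A(\hat\gamma)\succ0$.*

This holds, for example, if one constraint is an ellipsoid. The next lemma is standard (Fujie and Kojima [12]).

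**Lemma 2.1.** *Under Assumption 2.1, the dual cone of $\Gamma$ is*

$$
\Gamma^*=\{y:\ \exists Y\succeq0,\ A_i\bullet Y\le y_i,\ i=0,\dots,m\},\tag{1}
$$

*and $\mathcal S(A)=\{(x,y):\gamma^Ty\ge x^TA(\gamma)x\ \ \forall\gamma\in\Gamma\}$.*

**Proof.** The right-hand side of (1) is a convex cone whose dual is $\Gamma$. After a small perturbation, $\hat\gamma$ has positive entries. Then $A(\hat\gamma)\bullet Y\le\hat\gamma^Ty$ bounds $Y$ in terms of $y$, so this cone is closed. This proves (1). The second claim follows by putting $Y=X-xx^T$. □

### 2.2. Convex Relaxation Based on Subspaces

**Definition 2.1.** Subspaces $V_1,\dots,V_N\subseteq\mathbb R^n$ *cover* a set $\mathcal P$ of p.s.d. matrices if every $P\in\mathcal P$ is a finite sum of matrices $\ell\ell^T$ with $\ell\in V_1\cup\dots\cup V_N$. The *width* $w(\mathcal P)$ is the least $k$ such that finitely many subspaces of dimension at most $k$ cover $\mathcal P$. We put $w(A)=w(\{A(\gamma):\gamma\in\Gamma\})$.

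Allowing only coordinate subspaces gives the factor width of Boman et al. [8]. Here the subspaces are arbitrary, but one finite family must serve all multipliers.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds and that the column spaces of $U_1,\dots,U_N\in\mathbb R^{n\times k}$ cover $A(\Gamma)$. Then $(x,y)\in\mathcal S(A)$ if and only if some symmetric $X$ satisfies*

$$
A_i\bullet X\le y_i\quad(0\le i\le m),\qquad
\begin{pmatrix}1&x^TU_j\\U_j^Tx&U_j^TXU_j\end{pmatrix}\succeq0\quad(1\le j\le N).\tag{2}
$$

**Proof.** Necessity is clear. If (2) holds, then $\ell^TX\ell\ge(\ell^Tx)^2$ for every $\ell$ in one of the column spaces. Hence $\gamma^Ty\ge A(\gamma)\bullet X\ge x^TA(\gamma)x$ for all $\gamma\in\Gamma$, and Lemma 2.1 applies. □

**Example 2.1.** Both constructions of Jiang and Li [15] correspond to width one. Diagonal p.s.d. forms are covered by the coordinate axes. If $m=1$, then $\Gamma$ has at most two extreme rays, and eigenvectors of the two aggregated matrices give a cover by lines.

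The width changes little under restriction to a subspace of small codimension.

**Lemma 2.2.** *Let $T\subseteq\mathbb R^n$ have codimension $\rho$, and let $\mathcal P$ be a set of p.s.d. matrices. Then $w(\mathcal P|_T)\le w(\mathcal P)$. If $N\ge1$ subspaces of dimension at most $k$ cover $\mathcal P|_T$, then $N$ subspaces of dimension at most $k+\rho$ cover $\mathcal P$.*

**Proof.** For the first claim, restrict each linear form to $T$. For the second, choose coordinates $x=(x_1,x_2)$ with $T=\{x_2=0\}$. If $P\succeq0$, then $P_{12}=P_{11}Y$ for some $Y$, and

$$
x^TPx=(x_1+Yx_2)^TP_{11}(x_1+Yx_2)+x_2^T(P_{22}-Y^TP_{11}Y)x_2 .
$$

The last form is p.s.d. Thus, if the $V_j$ cover $\mathcal P|_T$, the subspaces $V_j\times\mathbb R^\rho$ cover $\mathcal P$. □

### 2.3. Optimality of the Subspace Relaxation

We now show that no representation has smaller blocks than the best system (2). The next lemma combines the factorization method of Gouveia et al. [13] with expansion at a general point, an idea of Scheiderer [20, 21].

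**Lemma 2.3.** *Let $C$ have a representation with $N$ blocks of order at most $d$. Let $\chi:O\to C$ be semialgebraic, where $O\subseteq\mathbb R^s$ is nonempty and open. Then there is $u_0\in O$ such that at most $Nd$ subspaces of dimension at most $d-1$ cover all symmetric matrices $P$ satisfying*

$$
h(\chi(u_0+v))=v^TPv+o(\|v\|^2)\tag{3}
$$

*for some affine function $h$ that is nonnegative on $C$ and vanishes at $\chi(u_0)$.*

**Proof.** Write $C=\Pi(Z)$ with $Z=\{z:L_j(z)\succeq0\ \forall j\}$. Restrict $z$ to the affine hull of $Z$. The kernel of $L_j$ at a relative interior point of $Z$ is then contained in the kernel of every $L_j(z)$. After removing these common kernels, the system is strictly feasible. By SDP duality, every affine $h\ge0$ on $C$ satisfies

$$
h(\Pi z)=\mu+\sum_jG_j\bullet L_j(z)
$$

for some $\mu\ge0$ and $G_j\succeq0$.

Select $z(u)\in Z$ semialgebraically with $\Pi z(u)=\chi(u)$. Consider the at most $Nd$ columns $p(u)$ of the matrices $L_j(z(u))^{1/2}$. After shrinking $O$, each column is $C^1$ and is either identically zero or nowhere zero. Discard the zero columns, fix $u_0\in O$, and put

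$$
V_p=\{Dp(u_0)^Tg:\ g^Tp(u_0)=0\}.
$$

These subspaces have dimension at most $d-1$ and do not depend on $h$.

Factoring the $G_j$ expresses $h(\chi(u))$ as $\mu$ plus a finite sum of squares $(g^Tp(u))^2$. If $h(\chi(u_0))=0$, then $\mu=0$ and every $g^Tp(u_0)=0$. Comparing second order terms with (3) gives $P=\sum\ell\ell^T$ with $\ell=Dp(u_0)^Tg\in V_p$. □

**Theorem 2.1.** *Suppose that Assumption 2.1 holds.*

1. *We have $\operatorname{sxdeg}(\mathcal S(A))=w(A)+1$. A representation of $\mathcal S(A)$ with $N$ blocks of order at most $d$ yields a cover of $A(\Gamma)$ by at most $Nd$ subspaces of dimension at most $d-1$.*
2. *If $f_1,\dots,f_m$ have a common zero at which their gradients are linearly independent, then*
$$w(A)+1-m\le\operatorname{sxdeg}(\mathcal D)\le w(A)+1 .$$

**Proof.** Both upper bounds follow from Proposition 2.1. For $\gamma\in\Gamma$ and $x_0\in\mathbb R^n$, the affine function

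$$
h(x,y)=\gamma^Ty-2x_0^TA(\gamma)x+x_0^TA(\gamma)x_0
$$

is nonnegative on $\mathcal S(A)$. At the point $\chi(x)=(x,(x^TA_ix)_i)$ it equals $(x-x_0)^TA(\gamma)(x-x_0)$. Lemma 2.3, with $x_0=u_0$, proves part 1.

For part 2, let $d=\operatorname{sxdeg}(\mathcal D)$. If $n=m$, the claim follows from $w(A)\le n$. Otherwise, the common zeros of $f_1,\dots,f_m$ have a local parametrization by a smooth semialgebraic immersion $x(u)$, with $u$ in an open subset of $\mathbb R^{n-m}$. Apply Lemma 2.3 to $u\mapsto(x(u),f_0(x(u)))\in\mathcal D$, and put $x_0=x(u_0)$.

The affine map in the definition of $\mathcal D$ sends $(x(u),f_0(x(u)))$ to $\chi(x(u))$. Pulling $h$ back along this map shows that $w(A(\Gamma)|_T)\le d-1$, where $T$ is the tangent space at $x_0$. Since $T$ has codimension $m$, Lemma 2.2 gives $w(A)\le d-1+m$. □

## 3. Case Where the Quadratic Forms Are Generic

### 3.1. A Condition for Dimension-Free Block Size

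A symmetric matrix $P$ is *diagonally dominant* if $P_{aa}\ge\sum_{b\ne a}|P_{ab}|$ for all $a$. Ahmadi and Hall [1] used diagonal dominance in changing bases to approximate SDPs. Combined with Lemma 2.2, it gives exact covers that also include singular matrices.

**Lemma 3.1.** *Fix a subspace $T$ of codimension $\rho<n$ and a basis of $T$. The p.s.d. matrices whose restrictions to $T$ are diagonally dominant in this basis are covered by at most $n^2$ subspaces of dimension $\rho+1$.*

**Proof.** A diagonally dominant form is a nonnegative combination of the squares of $x_a$ and $x_a\pm x_b$ (Barker and Carlson [4]). Apply Lemma 2.2. □

The following is a uniform version of the nondegeneracy condition of Alizadeh et al. [2].

**Condition 3.1.** *For every nonzero $\gamma\in\mathbb R^{m+1}$, the linear map $\delta\mapsto A(\delta)|_{\ker A(\gamma)}$ is onto the space of quadratic forms on $\ker A(\gamma)$.*

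**Theorem 3.1.** *Condition 3.1 is generic. If it holds, the set of all p.s.d. matrices in the span of $A_0,\dots,A_m$ has width at most $\kappa(m)$. If Assumption 2.1 also holds, then*

$$
\operatorname{sxdeg}(\mathcal S(A))\le\kappa(m)+1 .
$$

**Proof.** The symmetric matrices of corank $\rho$ form a manifold whose tangent space at $P$ is $\{H:H|_{\ker P}=0\}$. Condition 3.1 says that $\gamma\mapsto A(\gamma)$, $\gamma\neq0$, is transversal to all these manifolds. The map $(A,\gamma)\mapsto A(\gamma)$ is a submersion for $\gamma\ne0$, so parametric transversality gives the condition for almost every $A$. The exceptional set is semialgebraic and has measure zero. Hence it lies in a proper algebraic subset.

Now assume Condition 3.1 and write $\kappa=\kappa(m)$. We may assume $n>\kappa$. Fix a unit vector $\gamma^\circ$ with $A(\gamma^\circ)\succeq0$. By compactness and homogeneity, it suffices to cover the p.s.d. matrices $P=A(\gamma^\circ+\delta)$ with $\delta\perp\gamma^\circ$ small.

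Choose coordinates in which $A(\gamma^\circ)=I_{n-\rho}\oplus0$. The surjection in Condition 3.1 annihilates $\gamma^\circ$, so $\rho(\rho+1)/2\le m$. There are two cases.

If $\rho\le\kappa-1$, the leading block of $P$ of order $n-\rho$ is diagonally dominant for small $\delta$. Lemma 3.1 gives the cover.

Otherwise $\rho=\kappa$ and $\rho(\rho+1)/2=m$. The map $\delta\mapsto A(\delta)_{22}$ is then injective on $(\gamma^\circ)^\perp$. We have $P_{12}=A(\delta)_{12}$ and $P_{22}=A(\delta)_{22}\succeq0$. The largest absolute entry of a p.s.d. matrix lies on its diagonal, so there is $C>0$, independent of $\delta$, with

$$
\sum_{a\le n-\rho<b}|P_{ab}|\le C\max_{b>n-\rho}P_{bb}.
$$

Rescaling the last $\rho$ coordinates makes $C=1$. For small $\delta$, the principal submatrix on the first $n-\rho$ indices and a maximizing index $b$ is then diagonally dominant. The corresponding subspace has codimension $\kappa-1$. Applying Lemma 3.1 for each of the $\rho$ choices of $b$ gives a cover by subspaces of dimension $\kappa$.

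The last claim follows from Theorem 2.1. □

The same cover applies to the LMI $A_0+\sum_iu_iA_i\succeq0$ in the multipliers.

**Corollary 3.1.** *Under Condition 3.1, the spectrahedron $\{u\in\mathbb R^m:A_0+\sum_iu_iA_i\succeq0\}$ has semidefinite extension degree at most $\kappa(m)$. In particular, generic spectrahedra in $\mathbb R^3$ are SOCP representable, for every matrix size.*

**Proof.** The LMI is equivalent to $A_0+\sum_iu_iA_i=\sum_jU_jG_jU_j^T$ with $G_j\succeq0$ of order at most $\kappa(m)$. □

**Remark 3.1.** Scheiderer proved SOCP representability for closed convex semialgebraic sets in the plane [21] and for smooth hyperbolicity cones [22]. Corollary 3.1 allows singular boundary points, which can persist under perturbation once $m\ge3$.

### 3.2. Sharpness of the Bound

**Theorem 3.2.** *For every $m\ge1$ and $n\ge\kappa(m)$, there is a nonempty open set of tuples that satisfy Assumption 2.1 and $\operatorname{sxdeg}(\mathcal S(A))=\kappa(m)+1$.*

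**Proof.** By Theorems 2.1 and 3.1, it suffices to find a nonempty open set on which Assumption 2.1 holds and $w(A)>\rho:=\kappa(m)-1$. This is trivial if $\rho=0$. Let $\rho\ge1$, and note that $\rho(\rho+1)/2\le m-1$.

Identify $\mathbb R^n$ with the polynomials in $z$ of degree less than $n$. Put

$$
\ell_j(t)=z^j(z-t)^\rho,\qquad P(t)=\sum_{j=0}^{n-\rho-1}\ell_j(t)\ell_j(t)^T=\sum_{e=0}^{2\rho}t^eP_e .
$$

The range of $P(t)$ consists of the multiples of $(z-t)^\rho$. The space $K=\ker P(0)$ has coordinates $x_0,\dots,x_{\rho-1}$, and on $K$,

$$
\ell_j(t)^Tx=\sum_{a=j}^{\rho-1}\binom{\rho}{a-j}(-t)^{\rho+j-a}x_a .
$$

For $2\le e\le2\rho$, the form $P_e|_K$ contains only monomials $x_ax_b$ with $a+b\ge2\rho-e$. Its part with $a+b=2\rho-e$ comes only from $j=0$ and is nonzero. These $2\rho-1$ restrictions are therefore linearly independent.

Add $\rho(\rho+1)/2-(2\rho-1)$ matrices to $P_1,\dots,P_{2\rho}$ so that the restrictions span all forms on $K$. The list now has at most $m$ members. Pad it with zeros to obtain $A_1,\dots,A_m$, and put $A_0=P_0-\sum_{i\ge1}A_i$. Then $P(t)=A(\gamma(t))$ for a polynomial curve with $\gamma(0)=\mathbf 1$. Choose $\delta$ with $A(\delta)|_K\succ0$. Then $A(\mathbf 1+\eta\delta)\succ0$ for small $\eta>0$, so Assumption 2.1 holds near $A$.

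For $(A',\gamma)$ near $(A,\mathbf 1)$, take the Schur complement in $A'(\gamma)$ of the trailing block of order $n-\rho$. It vanishes at $(A,\gamma(t))$. Its derivative in $\gamma$ at $(A,\mathbf 1)$ is the surjection $\delta\mapsto A(\delta)|_K$. The implicit function theorem gives a positive analytic function $\gamma(A',t)$, with $\gamma(A,t)=\gamma(t)$, on which the Schur complement vanishes. We may assume it is defined for all $A'$ near $A$ and all $t$ near a fixed interval $[-t_1,t_1]$.

The matrix $P'(t)=A'(\gamma(A',t))$ is p.s.d. of rank $n-\rho$. Its last $n-\rho$ columns $R(A',t)$ span its range. For $U\in\mathbb R^{n\times\rho}$ with orthonormal columns, consider the analytic function

$$
t\mapsto\det[\,U,\ R(A',t)\,].\tag{4}
$$

When $A'=A$, it vanishes exactly where the Wronskian of the $\rho$ polynomials in $U$ vanishes. Hence it is not identically zero on $[-t_1,t_1]$. By compactness of the set of such $U$, this remains true for all $U$ and all $A'$ in one neighborhood of $A$.

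Fix such an $A'$ and finitely many subspaces of dimension $\rho$. Each gives finitely many zeros of (4). For some $t$, the range of $P'(t)$ therefore meets all these subspaces only in $0$. But $P'(t)\ne0$, and every $\ell$ in a decomposition $P'(t)=\sum\ell\ell^T$ lies in its range. Thus $w(A')>\rho$. □

### 3.3. Number of Blocks

Let $\Gamma_1=\{\gamma\in\Gamma:\mathbf 1^T\gamma=1\}$.

**Theorem 3.3.** *Suppose that Assumption 2.1 holds, $\|A_i\|\le R$ for all $i$, and $\lambda_{\rho+1}(A(\gamma))\ge g>0$ on $\Gamma_1$ for some $\rho<n$. Then $\mathcal S(A)$ has a representation (2) with*

$$
N\le n^2\big(1+4R\sqrt n/g\big)^m
$$

*matrix inequalities of order $\rho+2$.*

**Proof.** Put $\delta=g/(R\sqrt n)$. By the usual volume bound, $\Gamma_1$ has a $\delta$-net in the $\ell_1$ norm with at most $(1+4/\delta)^m$ points. For a net point $\gamma^\circ$, let $T$ be spanned by eigenvectors for the largest $n-\rho$ eigenvalues of $A(\gamma^\circ)$. Choose a basis in which $A(\gamma^\circ)|_T=I$.

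If $\|\gamma-\gamma^\circ\|_1\le\delta$, then $A(\gamma)|_T-I$ has spectral norm at most $1/\sqrt n$ in this basis. Its rows have $\ell_1$ norm at most one, so $A(\gamma)|_T$ is diagonally dominant. Apply Lemma 3.1 and Proposition 2.1. □

**Corollary 3.2.** *Fix $m$, and let $\sigma,\eta\in(0,1)$. Start from any matrices of norm at most one, and obtain $A$ by adding symmetric noise whose upper triangular entries are independent and uniform on $[-\sigma,\sigma]$. With probability at least $1-\eta$, either Assumption 2.1 fails or $\mathcal S(A)$ has a representation with $\operatorname{poly}(n,1/\sigma,1/\eta)$ blocks of order at most $\kappa(m+1)+1$. For $m=2$ this order is three.*

**Proof.** Put $j=\kappa(m+1)$. We may assume $n\ge j$, and we have $\|A_i\|\le2n$. For $0<g\le1$, fix a $g/(2n)$-net of the standard simplex with at most $(9n/g)^m$ points. Suppose that $\lambda_j(A(\gamma))<g$ for some $\gamma\in\Gamma_1$. For a nearby net point $\gamma'$, the matrix $H=A(\gamma')+2gI$ is positive definite and satisfies $\lambda_j(H)\le4g$.

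Let $U$ contain its first $j$ eigenvectors, and choose a set $J$ of $j$ rows maximizing $|\det U_J|$. By Cramer's rule, $Y=UU_J^{-1}$ has entries in $[-1,1]$. The Schur complement $S$ of $H$ onto $J$ satisfies $0\preceq S\preceq Y^THY$. Hence all entries of $S$ lie in $[-4gn,4gn]$.

For fixed $\gamma'$ and $J$, choose $i$ with $\gamma'_i\ge1/(m+1)$. Condition on all noise except that in the $J\times J$ block of $A_i$. Then $S$ is $\gamma_i'$ times this block plus a fixed matrix. Since $j(j+1)/2\ge m+1$, the event just described has probability at most $(4(m+1)gn/\sigma)^{m+1}$.

A union bound over $\gamma'$ and $J$ gives failure probability at most $C_mn^{2m+1+j}\sigma^{-m-1}g$, where $C_m\ge1$ depends only on $m$. Choose $g$ to make this equal to $\eta$, and apply Theorem 3.3 with $\rho=j-1$. □

## 4. Unbounded Block Size for Two Ellipsoidal Constraints

We now show that genericity cannot be removed from Theorem 3.1, even if $\kappa(m)$ is replaced by an arbitrary function of $m$.

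**Theorem 4.1.** *Let $k\ge1$ and $n\ge(54k+45)^4$. There are symmetric $n\times n$ matrices $A_0,A_1,A_2$ with $A_1,A_2\succ0$ such that the problem*

$$
\min\ x^TA_0x\quad\text{s.t.}\quad x^TA_1x\le1,\quad x^TA_2x\le1\tag{5}
$$

*has the following properties.*

1. *The set $\mathcal D$ is the convex hull of $\{(x,\tau):x\text{ is feasible},\ x^TA_0x\le\tau\}$.*
2. *We have $\operatorname{sxdeg}(\mathcal D)\ge k$ and $\operatorname{sxdeg}(\mathcal S(A))\ge k+2$.*

By Theorem 2.1, we need a family of p.s.d. matrices of large width inside a three-dimensional space of matrices. Section 4.1 shows that such a space can encode $q^2$ prescribed Taylor coefficients using only $2q$ extra variables. Section 4.2 uses this to build forms that depend on many phase functions. Each phase is hidden by additive masks, as in secret sharing. Section 4.3 shows that a cover of small dimension would recover all the phases from too few real numbers.

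### 4.1. Encoding Taylor Coefficients with Two Multipliers

**Lemma 4.1.** *For every $q\ge2$, there are $c\in\mathbb R$ and positive analytic functions $s_1,s_2$ near $t=0$ with the following property. For $Z\in\mathbb R^{q\times q}$, put*

$$
D_Z(t)=\begin{pmatrix}\Delta+s_1(t)I&Z\\Z^T&\Delta+s_2(t)I\end{pmatrix},\qquad
F_Z(t)=c-\mathbf 1^TD_Z(t)^{-1}\mathbf 1,
$$

*where $\Delta=\operatorname{diag}(1,\dots,q)$. On a neighborhood of zero in the space of real polynomials $\varphi$ of degree less than $q^2$, there is an analytic semialgebraic map $Z(\varphi)$ such that*

$$
D_{Z(\varphi)}(0)\succ0,\qquad F_{Z(\varphi)}(t)=\varphi(t)+O(t^{q^2}).
$$

**Proof.** The function $R(s)=\sum_{j=1}^q1/(j+s)$ is a map of degree $q$ of the complex projective line $\mathbb P^1$. Its poles are simple, so all its critical values are finite. Choose $c\in(0,2R(0))$ that is not a sum of two critical values.

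The equation $R(s_1)=c-R(s_2)$ defines a curve of bidegree $(q,q)$ in $\mathbb P^1\times\mathbb P^1$. The maps $R$ and $c-R$ have no common critical value, so the curve is reduced and smooth. No coordinate is constant on a component. Two distinct components would therefore both have positive bidegree and would intersect, contradicting smoothness. Thus the curve is irreducible. In particular, no nonzero polynomial of degree less than $q$ in each variable vanishes on infinitely many of its points.

Near the positive point with $R(s_1)=R(s_2)=c/2$, the curve is the graph of a real analytic function of $s_1$. On this arc, the $q^2$ functions

$$
\frac1{(i+s_1)(j+s_2)},\qquad1\le i,j\le q,\tag{6}
$$

are linearly independent, as one sees by clearing denominators. Being analytic, they have a nonzero Wronskian at some point $s_1^\circ$ of the arc. Parametrize the arc by $s_1(t)=s_1^\circ+t$.

Now $F_0\equiv0$, and $\partial F_Z/\partial Z_{ij}$ at $Z=0$ is twice the function (6). The map from $Z$ to the first $q^2$ Taylor coefficients of $F_Z$ is therefore rational, with an invertible derivative at zero. Its local inverse is the required map. □

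### 4.2. A Family of Quadratic Forms

Fix $k\ge1$ and set

$$
r=6k+5,\qquad q=84r^2+1,\qquad M=(q^2-1)/4,\qquad\varepsilon=t^{2M}.
$$

Thus $t^{q^2}=t\varepsilon^2$. The indices $\alpha,\beta$ range over $1,\dots,r$, and sums over $\alpha\ne\beta$ run over ordered pairs.

Let $\theta_\alpha(t)$ and $\mu_{\alpha\beta}(t)=\mu_{\beta\alpha}(t)$, for $\alpha\neq\beta$, be real polynomials of degree less than $M$ with zero constant terms. Their remaining coefficients form a parameter vector $\pi$, which ranges over the open cube $\mathcal O$ with all entries in $(-1,1)$. Define the masked phases

$$
\psi_{\alpha\beta}=\theta_\alpha+\mu_{\alpha\beta},\qquad\psi_\alpha=(\psi_{\alpha\beta})_{\beta\ne\alpha}.
$$

For fixed $\pi$, we write $f\asymp g$ if each side is at most a constant times the other for all small $t>0$, uniformly in the vector variables.

Take complex variables $z=(z_\alpha)$ and $(z_{\alpha\beta})_{\alpha\ne\beta}$, and regard them together as a vector $\xi\in\mathbb R^{2r^2}$. Define the real quadratic form

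$$
Q_t(\xi)=\sum_{\alpha\ne\beta}\big|z_{\alpha\beta}-e^{\mathrm i\psi_{\alpha\beta}(t)}z_\alpha\big|^2
+\varepsilon\Big(\|z\|^2+\sum_{\alpha\ne\beta}\bar z_{\alpha\beta}z_{\beta\alpha}\Big)+3r\varepsilon^2\|z\|^2 .\tag{7}
$$

Put $d_{\alpha\beta}=z_{\alpha\beta}-e^{\mathrm i\psi_{\alpha\beta}}z_\alpha$ and $\sigma_t(z)=\sum_\alpha e^{\mathrm i\theta_\alpha(t)}z_\alpha$. If $d=0$, the masks cancel in $\bar z_{\alpha\beta}z_{\beta\alpha}$, and the expression in large parentheses equals $|\sigma_t(z)|^2$. In general it differs from this value by at most $2\sqrt r\,\|z\|\|d\|+\|d\|^2$. Since $2\varepsilon\sqrt r\,\|z\|\|d\|\le\frac12\|d\|^2+2r\varepsilon^2\|z\|^2$, we obtain

$$
Q_t(\xi)\asymp\|d\|^2+\varepsilon|\sigma_t(z)|^2+\varepsilon^2\|z\|^2.\tag{8}
$$

Next expand (7) in real coordinates, and write each product of two different coordinates as a difference of two squares. This gives

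$$
Q_t(\xi)=Q^\circ(\xi)+\sum_\nu\varphi_\nu(t)\,p_\nu(\xi)^2,
$$

where the quadratic form $Q^\circ$ and the real linear forms $p_\nu$ depend on neither $t$ nor $\pi$. The terms are of two kinds.

- Each ordered pair $(\alpha,\beta)$ contributes eight terms from the first sum in (7). In these, $p_\nu$ involves only $z_\alpha$ and $z_{\alpha\beta}$, and $\varphi_\nu$ is $\pm\frac12\cos\psi_{\alpha\beta}$ or $\pm\frac12\sin\psi_{\alpha\beta}$.
- The rest of (7) contributes $2r^2$ terms, whose coefficients $\varphi_\nu$ do not depend on $\pi$.

There are at most $10r^2$ terms in all.

Let $\tilde\varphi_\nu$ be the Taylor polynomial of $\varphi_\nu$ of degree less than $q^2$. Its coefficients are polynomials in $\pi$, because the phases vanish at $t=0$. Hence there is $\eta>0$ such that $Z_\nu=Z(\eta\tilde\varphi_\nu)$ is defined by Lemma 4.1 for all $\nu$ and all $\pi\in\mathcal O$. Introduce variables $u_\nu\in\mathbb R^{2q}$ and put

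$$
H_t(\xi,u)=\eta Q^\circ(\xi)+\sum_\nu\Big(c\,p_\nu(\xi)^2+2p_\nu(\xi)\mathbf 1^Tu_\nu+u_\nu^TD_{Z_\nu}(t)u_\nu\Big).\tag{9}
$$

The number $n_0$ of real variables satisfies

$$
n_0\le2r^2+20qr^2\le21qr^2\le\min\{M,\ 1785r^4\}.\tag{10}
$$

**Lemma 4.2.** *For every $\pi\in\mathcal O$, the following hold.*

1. *The matrices $H_t$ lie in a three-dimensional linear space, and $H_t\succ0$ for small $t>0$.*
2. *There are real-linear maps $E_\alpha(t):\mathbb C\to\mathbb R^{n_0}$, analytic in $t$, such that $E(t)z=\sum_\alpha E_\alpha(t)z_\alpha$ satisfies*
$$H_t(E(t)z)\asymp\varepsilon|\sigma_t(z)|^2+\varepsilon^2\|z\|^2.\tag{11}$$
3. *Each Taylor coefficient of $E_\alpha$ is an analytic semialgebraic function of the coefficients of $\psi_\alpha$ alone.*

**Proof.** Put $v_\nu(t)=-D_{Z_\nu}(t)^{-1}\mathbf 1$ and $\tilde u_\nu=u_\nu-p_\nu(\xi)v_\nu(t)$. Completing squares in (9) and using Lemma 4.1 gives

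$$
H_t(\xi,u)=\eta Q_t(\xi)+O(t\varepsilon^2)\|\xi\|^2+\sum_\nu\tilde u_\nu^TD_{Z_\nu}(t)\tilde u_\nu .
$$

By (8), $Q_t(\xi)$ is at least a positive constant times $\varepsilon^2\|\xi\|^2$. Therefore

$$
H_t(\xi,u)\asymp\|d\|^2+\varepsilon|\sigma_t(z)|^2+\varepsilon^2\|z\|^2+\sum_\nu\|\tilde u_\nu\|^2 ,
$$

and $H_t\succ0$ for small $t>0$.

By (9), $H_t=B_0+s_1(t)B_1+s_2(t)B_2$ with constant matrices $B_i$. The matrices $B_1,B_2$ are nonzero and diagonal, with disjoint supports among the $u$ variables. Since $H_t\succ0$, the matrix $B_0$ is nonzero on the $\xi$ variables. So the three matrices are linearly independent, which proves part 1.

Let $E(t)z$ be the vector $(\xi,u)$ determined by $z$, $d=0$, and $\tilde u=0$. Then (11) holds.

To prove part 3, suppose that only the entry $z_\alpha$ of $z$ is nonzero. The other nonzero entries of $\xi$ are then $e^{\mathrm i\psi_{\alpha\beta}}z_\alpha$, which depend only on $\psi_\alpha$. Also $u_\nu=p_\nu(\xi)v_\nu(t)$. If $\nu$ belongs to a pair $(\alpha',\beta)$ with $\alpha'\ne\alpha$, then $p_\nu(\xi)=0$. If it belongs to $(\alpha,\beta)$, then $v_\nu$ depends only on $\psi_{\alpha\beta}$. For the remaining terms, $v_\nu$ does not depend on $\pi$. The stated regularity follows from Lemma 4.1, since the Taylor coefficients of $v_\nu$ are rational in $Z_\nu$. □

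### 4.3. A Lower Bound on the Width

We first turn a cover into a finite system of equations.

**Lemma 4.3.** *Let $\pi\in\mathcal O$, and suppose that $w(\{H_t:0<t<t_1\})\le k$ for some small $t_1>0$. Then there exist $U\in\mathbb R^{n_0\times k}$, $a\in\mathbb R[t]^k$ of degree less than $2M$, and $\omega\in\mathbb C[t]$ of degree less than $M$, with $\omega(0)\ne0$, such that*

$$
a(t)^TU^TE(t)z\equiv t^M\operatorname{Re}\big(\omega(t)\sigma_t(z)\big)\pmod{t^{2M}}\qquad\forall z\in\mathbb C^r.\tag{12}
$$

**Proof.** By Carathéodory's theorem, $H_t$ is a sum of at most $n_0^2$ matrices $\ell\ell^T$ with $\ell$ in the covering subspaces. Apply (11) to $z^1=(1,0,\dots,0)$. For one of these vectors, denoted $\ell_t$, the number $|\ell_t^TE(t)z^1|$ is at least a positive constant times $t^M$. Since $\ell_t\ell_t^T\preceq H_t$, we also have $\ell_t=O(1)$ and

$$
|\ell_t^TE(t)z|=O\big(t^M|\sigma_t(z)|+t^{2M}\|z\|\big).\tag{13}
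$$

Decompose $z$ orthogonally as $z'+z''$, where $z'_\alpha=e^{-\mathrm i\theta_\alpha(t)}\sigma_t(z)/r$ and $\sigma_t(z'')=0$. The number $\ell_t^TE(t)z'$ is a real-linear function of $\sigma_t(z)$. Applying (13) to both parts gives

$$
\ell_t^TE(t)z=t^M\operatorname{Re}(\omega_t\sigma_t(z))+O(t^{2M})\|z\|\tag{14}
$$

for bounded $\omega_t\in\mathbb C$. The choice of $\ell_t$ keeps $\omega_t$ bounded away from zero.

Pass to a sequence $t\downarrow0$ along which $\ell_t$ lies in one covering subspace. Write $\ell_t=Ua_t$, where $U$ is fixed and has $k$ orthonormal columns. After passing to a further subsequence, $y_t=(a_t,\omega_t)\in\mathbb R^{k+2}$ converges to some $y_0=(a_0,\omega_0)$ with $\omega_0\ne0$.

Let $\Phi(t)$ be the real analytic $2r\times(k+2)$ matrix that maps $(a,\omega)$ to the functional

$$
z\mapsto a^TU^TE(t)z-t^M\operatorname{Re}(\omega\sigma_t(z)).
$$

By (14), $\Phi(t)y_t=O(t^{2M})$. Take the Smith normal form over the ring of convergent power series,

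$$
\Phi(t)=W_1(t)\begin{pmatrix}\operatorname{diag}(t^{e_j})\\0\end{pmatrix}W_2(t),
$$

where $W_1(0)$ and $W_2(0)$ are invertible and $e_j=\infty$ denotes a zero entry. If $e_j<2M$, the $j$th entry of $W_2(t)y_t$ tends to zero, so the $j$th entry of $W_2(0)y_0$ vanishes.

The analytic function $y(t)=W_2(t)^{-1}W_2(0)y_0$ therefore satisfies $y(0)=y_0$ and $\Phi(t)y(t)\equiv0\pmod{t^{2M}}$. Truncating its components gives (12). □

The last step is a dimension count. The inequality it uses is a linear analogue of Shearer's lemma (Chung et al. [10]).

**Proposition 4.1.** *There is $\pi\in\mathcal O$ such that $w(\{H_t:0<t<t_1\})>k$ for every small $t_1>0$.*

**Proof.** Suppose not. By Lemma 4.3, every $\pi\in\mathcal O$ has a solution $\zeta=(U,a,\omega)$ of (12) with $\omega(0)\ne0$. By (10), the number of real coordinates of $\zeta$ is

$$
n_0k+2Mk+2M\le(3k+2)M .
$$

The conditions on $(\pi,\zeta)$ are semialgebraic by Lemma 4.2. Hence there is a selection $\zeta(\pi)$ that is $C^1$ near some point of $\mathcal O$. Let $\Lambda$ be the span of the differentials of its coordinates at that point. Then $\dim\Lambda\le(3k+2)M$.

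We claim that $\theta_\alpha$ is a smooth function of $(\psi_\alpha,\zeta)$. Consider the power series

$$
a(t)^TU^TE_\alpha(t)[1]-\mathrm i\,a(t)^TU^TE_\alpha(t)[\mathrm i],
$$

where the brackets show the argument of the real-linear map $E_\alpha(t)$. Let $J_\alpha$ be the polynomial of degree less than $M$ whose coefficients are those of $t^M,\dots,t^{2M-1}$ in this series. By Lemma 4.2, $J_\alpha$ depends smoothly on $(\psi_\alpha,\zeta)$. Equation (12) gives $J_\alpha\equiv\omega e^{\mathrm i\theta_\alpha}\pmod{t^M}$. Since $\theta_\alpha(0)=0$ and $\omega(0)\ne0$,

$$
\theta_\alpha\equiv\operatorname{Im}\sum_{j=1}^{M-1}\frac{(-1)^{j-1}}j\Big(\frac{J_\alpha}\omega-1\Big)^j\pmod{t^M}.
$$

As $\theta_\alpha$ has degree less than $M$, this proves the claim.

Differentiate this identity with respect to $\pi$. For each of the $M-1$ coefficients $\theta_{\alpha,j}$, the space $\Lambda$ contains a linear form

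$$
d\theta_{\alpha,j}-(\text{a linear combination of differentials of coefficients of }\psi_\alpha).\tag{15}
$$

For fixed $\alpha$, these forms are linearly independent. Indeed, any variation of $\theta_\alpha$ can be offset by the opposite variation of every $\mu_{\alpha\beta}$, which leaves $\psi_\alpha$ unchanged. So the forms (15) span a subspace $\Lambda_\alpha\subseteq\Lambda$ of dimension $M-1$. Its elements involve only coordinates belonging to $\theta_\alpha$ or to some $\mu_{\alpha\beta}$.

Order the coordinates of $\pi$, and call the first coordinate appearing in a nonzero linear form its leading coordinate. By Gaussian elimination, the number of distinct leading coordinates in a subspace equals its dimension. Each $\Lambda_\alpha$ supplies $M-1$ leading coordinates of $\Lambda$. Each coordinate is supplied by at most two values of $\alpha$. Therefore

$$
\frac{r(M-1)}2\le\dim\Lambda\le(3k+2)M=\frac{(r-1)M}2 .
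$$

This gives $M\le r$, which is false. □

### 4.4. Proof of Theorem 4.1

Fix $\pi$ as in Proposition 4.1, and let $\mathcal L$ be the three-dimensional space from Lemma 4.2. It contains positive definite matrices, and $H_0\ne0$. We can therefore choose positive definite $C_1,C_2\in\mathcal L$ such that $H_0,C_1,C_2$ is a basis. Since $C_1$ and $C_2$ are not proportional, we may rescale $C_2$ so that $C_1-C_2$ is indefinite. Put $C_0=H_0-C_1-C_2$. Then $H_t=C(\gamma(t))$ with $\gamma(t)\to\mathbf 1$ as $t\to0$.

By (10), $3n_0\le(9r)^4\le n$. Following the use of repeated blocks in Beck [6] and Wang and Kılınç-Karzan [25], define

$$
A_0=C_0\oplus C_0\oplus C_0\oplus0,\qquad A_i=C_i\oplus C_i\oplus C_i\oplus I_{n-3n_0},\quad i=1,2 .
$$

The tuples $A$ and $C$ have the same cone $\Gamma$, and both satisfy Assumption 2.1. Since $\gamma(t)\in\Gamma$ for small $t>0$, Lemma 2.2 and Proposition 4.1 give $w(A)\ge w(C)\ge k+1$.

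Because $A_1-A_2$ is indefinite, there is $x$ with $x^TA_1x=x^TA_2x=1$ and $A_1x\ne A_2x$. If $A_1x$ were a multiple of $A_2x$, the factor would have to be one. So the two gradients are linearly independent, and Theorem 2.1 gives part 2.

For part 1, note that $\mathcal D$ is convex and contains the epigraph of (5). Conversely, let $(x,\tau)\in\mathcal D$. Then $(\tau,1,1)-(x^TA_ix)_i\in\Gamma^*$. By (1) applied to $C$, this vector dominates $(C_i\bullet Y)_i$ for some $Y\succeq0$.

Polyak [18, theorem 2.1] proved that three quadratic forms in at least three variables have a convex joint range if some linear combination of them is positive definite. Hence $(C_i\bullet Y)_i=(u^TC_iu)_i$ for some $u\in\mathbb R^{n_0}$. Choose a unit vector $e\in\mathbb R^3$ such that $v=(e_1u,e_2u,e_3u,0)$ satisfies the two linear equations $x^TA_1v=x^TA_2v=0$. Then $x+v$ and $x-v$ are feasible for (5), and the average of their objective values is $x^TA_0x+u^TC_0u\le\tau$. Thus $(x,\tau)$ lies in the convex hull of the epigraph. □

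These exceptional instances also restrict what is possible for generic data. In particular, the bound on the number of blocks in Theorem 3.3 cannot be replaced by a function of $n$ and $m$ alone.

**Corollary 4.1.** *Let $k\ge1$ and $n\ge(54k+45)^4$. For every $N$, there is a nonempty open set of triples $A'$ with $A_1',A_2'\succ0$ for which $\mathcal S(A')$ has no representation with at most $N$ blocks of order at most $k+1$.*

**Proof.** Let $A$ be the triple just constructed. If no neighborhood of $A$ has this property, there are triples $A^\nu\to A$ with such representations. By Theorem 2.1, each has a cover by $N(k+1)$ subspaces $V_j^\nu$, which we may take to have dimension $k$. After passing to a subsequence, $V_j^\nu\to V_j$ for every $j$.

Fix a small $t>0$. For large $\nu$, the matrix $A^\nu(\gamma(t))$ is positive definite. It therefore equals $\sum_jP_j^\nu$, where $P_j^\nu\succeq0$ has range in $V_j^\nu$. These summands are bounded, so taking limits shows that the $V_j$ cover $A(\gamma(t))$. Restriction to the first $n_0$ variables covers $H_t$ for all small $t>0$, contradicting Proposition 4.1. □

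## 5. Conclusions

Under Assumption 2.1, the least block size of $\mathcal S(A)$ is one more than the width of the quadratic forms. The two reformulations of Jiang and Li [15] correspond to width one. For generic forms, this independence of the dimension extends to every $m$, with the sharp bound $\kappa(m)+1$. For arbitrary forms it fails already with two ellipsoidal constraints, even when the SDP relaxation describes the convex hull exactly.

Two quantitative questions remain open. For $m=2$, the worst block size lies between a constant times $n^{1/4}$ and $n+1$, and we do not know its order. We also do not know whether the polynomial dependence on $1/g$ in Theorem 3.3 can be made polylogarithmic.
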